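# The Secret Key Cost of Exact Differentially Private Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much shared secret key is needed for distributed Nash equilibrium seeking to converge exactly and remain differentially private over infinitely many iterations. The games are aggregative, smooth and strongly monotone, with scalar decisions and a pseudo-gradient that vanishes at the equilibrium. A computationally unbounded eavesdropper observes all links, and privacy is required only between games with the same equilibrium. It is proved that $(0,\delta)$-differential privacy is attainable for every $\delta>0$ and every conditioning bound if and only if each partition of the players into $q$ blocks is crossed by at least $q-1$ key bits per bit of accuracy. Hence $N$ players need a total key rate of $N-1$, as in secure summation, although the whole equilibrium may be disclosed. Necessity holds for arbitrary event-triggers, quantizers and noise, already on linear-quadratic games. Sufficiency is shown by a linearly convergent algorithm. For Lipschitz games whose adjacent pseudo-gradients agree within distance $\alpha$ of the equilibrium, the optimal total key length is $\Theta(\log(1/\alpha))$, for fixed $N$, fixed $0<\delta<1/2$ and a sufficiently large fixed conditioning bound.

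**Key words:** Differential privacy, distributed Nash equilibrium seeking, aggregative game, secret key rate.

## 1 Introduction

In an aggregative game, the cost of each player depends on its own decision and on the average decision. Distributed algorithms reach a Nash equilibrium (NE) by exchanging estimates of this average [2], and these messages can expose the players' costs. One remedy is to mask them with shared secret randomness [3]. Another is differential privacy based on local randomization, which requires no shared secret [4].

Differential privacy conflicts with exact convergence when adjacent problems have different solutions [5,6]. Wang and Nedić [7] therefore compare only costs that behave alike near the NE. In a parallel line of work, stochastic quantizers provide $(0,\delta)$-differential privacy at each iteration [8,9]. Meng and Ma [1] combine these ideas with stochastic event-triggering, aiming at exact convergence with a small $\delta$ over an infinite horizon. Their sensitivity constant is derived for a given pair of games, which leaves open what can be guaranteed for all adjacent pairs. Behind these works lies a basic question: once the equilibrium may be disclosed, how much shared secrecy can local randomization replace?

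Information theory has answered related questions. Secure bits in interactive computation were counted in [10], and secure computability over a public channel was studied in [11]. Computing a function in public can reveal more than its value [12,13]. Closest to the present work, secure summation by $N$ users requires $N-1$ key bits per bit of the sum [14,15]. That bound rests on the requirement that the summands be hidden. It does not apply to equilibrium-preserving adjacency, under which every equilibrium decision may be published.

We show that, in the worst case over games, this weaker requirement saves no key. The main contributions are as follows.

1) A lower bound is proved for all algorithms. For each integer $m\ge2$, on linear-quadratic games with conditioning bound $2mN$, $(0,\delta)$-differential privacy requires $(1-2\delta)(1-1/m)(q-1)$ key bits per bit of accuracy across every partition into $q$ blocks. The protected parameter in the proof takes a fixed finite number of values, yet the key needed to hide it grows without bound.

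2) A matching algorithm is given for smooth strongly monotone games with scalar decisions and a vanishing pseudo-gradient at the NE. It converges linearly and, up to any prescribed $\delta>0$, discloses only the equilibrium average. The two results characterize the key rates that suffice for all conditioning bounds and all $\delta>0$.

3) For the local adjacency of [1] with radius $\alpha$, on Lipschitz games with conditioning bound at least $4N$, the key needed for the entire run is $\Theta(\log(1/\alpha))$ when $0<\delta<1/2$. Without keys, no exactly convergent algorithm attains $\delta<1/2$ for all radii.

**Notations.** Logarithms are to base 2. $\|\cdot\|$ is the Euclidean norm, $\mathbf e_l$ is the $l$th unit vector, $\mathbf 1$ is the all-ones vector, and $\bar z$ is the average of the entries of $z$. $\Pi_\Omega$ is the projection onto $\Omega$.

## 2 Preliminaries and Problem Formulation

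### 2.1 Aggregative Game

The players $\mathcal N=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph $\mathcal G$. Player $i$ chooses $x_i\in\Omega=[-1,1]$ to minimize $f_i(x_i,\bar x)$. Let $F_i(x_i,\bar x)$ be the derivative of this cost with respect to $x_i$, and put $\phi(\mathbf x)=(F_i(x_i,\bar x))_{i\in\mathcal N}$.

We identify a game with $\mathbf F=(F_1,\dots,F_N)$. Every continuous $F_i$ arises from a cost, namely $f_i(x,u)=\int_0^xF_i(y,u+(y-x)/N)\,dy$. The game is *linear-quadratic* if all $F_i$ are affine. Fix a publicly known *conditioning bound* $\Lambda\ge1$.

**Assumption 1.** Each $F_i:\mathbb R^2\to\mathbb R$ is $\Lambda$-Lipschitz in each argument, and $F_i(x,u)-x/\Lambda$ is nondecreasing in $x$.

**Assumption 2.** The map $\phi$ is strongly monotone on $\mathbb R^N$ with modulus $1/\Lambda$, and its zero $\mathbf x^*$ lies in $\Omega^N$.

**Assumption 3.** Each $F_i$ has a $\Lambda$-Lipschitz gradient.

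Let $\mathcal C^0(\Lambda)$ be the class of games satisfying Assumptions 1–2, and $\mathcal C^1(\Lambda)$ the class satisfying Assumptions 1–3. In both classes $\mathbf x^*$ is the unique NE. Write $u^*=\bar x^*$.

**Remark 1.** In [1], the NE is likewise taken to be a zero of $\phi$, but only strict monotonicity is assumed. The additional regularity restricts our algorithm. Our lower bounds carry over to any larger class.

### 2.2 Differential Privacy

**Definition 1 (Algorithm).** For each $A\subseteq\mathcal N$ with $|A|\ge2$, the members of $A$ share a *key*, which is a string of fair bits. Each player also has unlimited private randomness. All these sources are independent. In each slot $k=1,2,\dots$, a prescribed player sends a message $\tau_k$ from a standard Borel space. The message is a measurable function of that player's cost, keys and randomness, and of the earlier messages. The decision $x_i^k$ is computed from the same data of player $i$ and need not be transmitted.

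**Remark 2.** Silence is an admissible message, so arbitrary event-triggers are covered, as are quantizers and real-valued noise. A secret triggering schedule, dither seed or set of correlated masks generated from $K$ shared bits is a key of length $K$. In the lower bounds, every player may hear every message. Our algorithms use only the links of $\mathcal G$.

**Definition 2 (Adjacent).** Two games in the class under consideration are *adjacent* if they have the same NE and differ only in the function $F_i$ of one player. They are *$\alpha$-adjacent* if, in addition, $F_i(x,u)=F_i'(x,u)$ for all $u$ and all $|x-x_i^*|<\alpha$.

For every $\alpha>0$, $\alpha$-adjacent games satisfy [1, Definition 3], with the two gradients there compared at a common argument.

**Definition 3 (Differential Privacy).** An algorithm is $(\epsilon,\delta)$-differentially private if
$$\mathbb P_{\mathbf F}(\tau\in\mathcal O)\le e^\epsilon\,\mathbb P_{\mathbf F'}(\tau\in\mathcal O)+\delta$$
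for all adjacent $\mathbf F,\mathbf F'$ and all measurable sets $\mathcal O$ of infinite transcripts $\tau=(\tau_k)_{k\ge1}$. Privacy under $\alpha$-adjacency is defined in the same way.

**Definition 4 (Key Rates).** Let $c=(c_A)$ be nonnegative. An algorithm *converges with key rates $c$* on a class if there are times $k_n$ and integers $K_A(n)\le c_An+o(n)$ such that:

1) up to time $k_n$, only the first $K_A(n)$ bits of the key of $A$ are used;

2) for each game in the class, $\mathbb P(\max_i|x_i^{k_n}-x_i^*|>2^{-n})\to0$ as $n\to\infty$.

No bound is imposed on $k_n$. A set $A$ *crosses* a partition $\mathcal P$ of $\mathcal N$ if it meets at least two blocks. The condition that governs the problem is
$$c(\mathcal P):=\sum_{A\text{ crosses }\mathcal P}c_A\ \ge\ |\mathcal P|-1\qquad\text{for every partition }\mathcal P. \tag{1}$$

## 3 Differentially Private Distributed NE Seeking

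### 3.1 Privacy-Preserving Mechanism

The mechanism has two known components: masked modular summation [14,15] and a stochastic quantizer [1].

A *key tree* $T$ is a spanning tree on $\mathcal N$ in which each edge is labelled by a set $A$ containing both endpoints. Let $T(A)$ be the number of edges labelled $A$. Player $N$ is the root.

**Masked sum.** Suppose that player $i$ holds $y_i\in\mathbb R$, and that the root knows a prediction $\hat y$ with $|\sum_iy_i-\hat y|\le W$. The range $W$ and a tolerance $\Delta\le W$ are public. Set
$$b=\lceil\log(2N(W/\Delta+1)+1)\rceil=\log(W/\Delta)+O(1).$$
From the leaves upward, each player adds $\lfloor Ny_i/\Delta\rfloor$ to the values decoded from its children. Each non-root player sends the result to its parent after adding, modulo $2^b$, a fresh $b$-bit pad from the key labelling that edge. If the two are not neighbors in $\mathcal G$, the word is forwarded unchanged along a fixed path.

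The root obtains $I=\sum_i\lfloor Ny_i/\Delta\rfloor$ modulo $2^b$. Since $|I-N\hat y/\Delta|\le N(W/\Delta+1)$, it recovers $I$, and $\Delta I/N$ is within $\Delta$ of $\sum_iy_i$.

**Stochastic quantizer.** Let $Q_d(y)=d\lfloor y/d+\xi\rfloor$ with $\xi$ uniform on $[0,1)$. When a common $\xi$ is used,
$$|Q_d(y)-y|\le d,\qquad \mathbb P(Q_d(y)\ne Q_d(y'))\le|y-y'|/d. \tag{2}$$

The trees are selected by a fractional form of the Tutte–Nash-Williams packing theorem. See [16] for hypergraphs and [17] for tree packing with secret keys. A proof is included for completeness.

**Lemma 1.** If (1) holds, there are key trees $T_1,T_2,\dots$ such that $\lim_{J\to\infty}J^{-1}\sum_{j\le J}T_j(A)$ exists and is at most $c_A$ for every $A$.

**Proof.** It suffices to find a convex combination of the finitely many vectors $(T(A))_A$ that is dominated by $c$. By the separation theorem, one exists if for all weights $w_A\ge0$ some tree satisfies $\sum_Aw_AT(A)\le\sum_Aw_Ac_A$.

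Let $\mathcal P_y$ be the partition into connected components generated by the sets with $w_A\le y$. The tree built by Kruskal's algorithm has $|\mathcal P_y|-1$ edges of weight greater than $y$. Every set crossing $\mathcal P_y$ has weight greater than $y$. Hence
$$\sum_Aw_AT(A)=\int_0^\infty(|\mathcal P_y|-1)\,dy\le\int_0^\infty\sum_{A:\,w_A>y}c_A\,dy=\sum_Aw_Ac_A.\qquad\blacksquare$$

### 3.2 Algorithm Design

Let $r_i(u)$ be the unique solution of $F_i(r_i(u),u)=0$, and set $\Phi(u)=\sum_i(r_i(u)-u)$. Then $r_i(u^*)=x_i^*$ and $\Phi(u^*)=0$.

**Lemma 2.** Under Assumptions 1–2, each $r_i$ is $\Lambda^2$-Lipschitz. There is $C_0\ge1$, depending only on $N$ and $\Lambda$, such that $\Phi$ is $C_0$-Lipschitz and
$$|u-u^*|\le C_0|\Phi(u)|\qquad\text{for all }u. \tag{3}$$
If Assumption 3 also holds, then $\Phi'$ is $C_0$-Lipschitz.

**Proof.** Assumption 1 gives $|r_i(u)-r_i(u')|/\Lambda\le\Lambda|u-u'|$. For $\mathbf x=(r_i(u))_i$ we have $\bar x-u=\Phi(u)/N$ and $\|\phi(\mathbf x)\|\le\Lambda\sqrt N|\bar x-u|$. Strong monotonicity gives $\|\mathbf x-\mathbf x^*\|\le\Lambda\|\phi(\mathbf x)\|$, so $|\bar x-u^*|\le\Lambda^2|\bar x-u|$. Thus $|u-u^*|\le(1+\Lambda^2)|\Phi(u)|/N$.

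Under Assumption 3, $r_i'=-\partial_uF_i/\partial_xF_i$, evaluated at $(r_i(u),u)$. This is a quotient of bounded Lipschitz functions with denominator at least $1/\Lambda$. ∎

**Grid search.** Suppose that all players know $u$ and $d$ with $|u-u^*|\le d$, and let $\lambda\in(0,1)$. Put $\Delta=\lambda d/(3C_0)$ and take a uniform grid of $[u-d,u+d]$ with $\lceil 2C_0d/\Delta\rceil+1$ points. Estimate $\Phi$ at each grid point by a masked sum with prediction $0$, range $2C_0d$ and tolerance $\Delta$. The root selects the point $\tilde u$ whose estimate is smallest in absolute value.

Some grid point has $|\Phi|\le\Delta$, so $|\Phi(\tilde u)|\le3\Delta$. By (3), $|\tilde u-u^*|\le\lambda d$. The number of key bits used depends only on $\lambda$, $N$ and $\Lambda$.

For $\delta\in(0,1)$ and $j\ge1$, define
$$\delta_j=\frac{\delta}{4j^2},\qquad \beta_j=\frac{2^{-j}\delta_{j+1}}{10C_0},\qquad d_j=d_12^{-j(j-1)/2}.$$
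Choose $d_1\in(0,1)$ so small that $C_0d_j\le\beta_j$ for all $j$.

---

**Algorithm 1. Private NE seeking with key rates $c$**

**Initialization:** Run the grid search on $T_1$ with $u=0$, $d=1$ and $\lambda=\delta_1d_1$. The root stores the result as $\tilde u_1$. Set $u_0=0$ and $x_i=0$.

**Stages:** For $j=1,2,\dots$:

a) **Quantization.** The root computes $u_j=Q_{d_j}(\tilde u_j)$ with a fresh $\xi_j$. It sends the integer $(u_j-u_{j-1})/d_j$ to all players, unmasked.

b) **Decision update.** Player $i$ sets $x_i=\Pi_\Omega[r_i(u_j)]$.

c) **Masked sums on $T_j$.** The root obtains an estimate $a_j$ of $\Phi(u_j)$ with tolerance $\beta_jd_j$, using prediction $0$ and range $2C_0d_j$. It also obtains an estimate $b_j$ of $\Phi'(u_j)$ with tolerance $\beta_j$. For this second sum, the prediction and range are $0$ and $C_0$ if $j=1$, and $b_{j-1}$ and $5\beta_{j-1}$ otherwise.

d) **Newton step.** The root takes $\tilde u_{j+1}$ to be the least minimizer of $|a_j+b_j(u-u_j)|$ over $|u-u_j|\le2d_j$.

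---

**Remark 3.** Each player must evaluate $r_i$ and $r_i'$ locally, and the trees are fixed in advance. The protection is against an outside eavesdropper, as in Definition 3.

## 4 Convergence Analysis

**Theorem 1.** If $c$ satisfies (1), then Algorithm 1 converges with key rates $c$ on $\mathcal C^1(\Lambda)$. With one bit sent per slot, every realization satisfies $\max_i|x_i^k-x_i^*|\le C2^{-k/C}$, where $C$ depends only on $N$, $\Lambda$ and $\delta$.

**Proof.**

**Part I: Analyze the error.** We show by induction that
$$|\tilde u_j-u^*|\le\delta_jd_j. \tag{4}$$
The initialization gives the case $j=1$. If (4) holds up to $j$, then (2) gives $|u_j-u^*|\le2d_j$, and so $|\Phi(u_j)|\le2C_0d_j$. Also $|\Phi'(u_1)|\le C_0$, and for $j\ge2$,
$$|\Phi'(u_j)-b_{j-1}|\le\beta_{j-1}+4C_0d_{j-1}\le5\beta_{j-1}.$$
Both masked sums are therefore decoded correctly. For $|u-u_j|\le2d_j$, Taylor's formula yields
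$$|\Phi(u)-a_j-b_j(u-u_j)|\le\beta_jd_j+2\beta_jd_j+2C_0d_j^2\le5\beta_jd_j.$$
This interval contains $u^*$, so $|\Phi(\tilde u_{j+1})|\le10\beta_jd_j$. By (3),
$$|\tilde u_{j+1}-u^*|\le10C_0\beta_jd_j=\delta_{j+1}d_{j+1}.$$
Thus (4) always holds, and the decision error in stage $j$ is at most $2\Lambda^2d_j$.

**Part II: Count the bits.** In stage $j$, the first masked sum uses $\log(1/\beta_j)+O(1)=j+O(\log(j+1))$ bits per tree edge. The second uses $O(1)$ bits, because $\beta_{j-1}/\beta_j\le5$.

The first $J$ with $2\Lambda^2d_J\le2^{-n}$ satisfies $J^2/2=n+O(\sqrt n)$. By Lemma 1 and summation by parts, the number of bits drawn from the key of $A$ through stage $J$ is
$$O(1)+\sum_{j\le J}T_j(A)\bigl(j+O(\log(j+1))\bigr)\le c_AJ^2/2+o(J^2)=c_An+o(n).$$

The integer in step a) fits in a word of fixed length $j+O(1)$. Hence the first $J$ stages, including forwarding, take $O(J^2)$ slots. This gives the linear rate. ∎

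## 5 Privacy Analysis

### 5.1 Privacy of Algorithm 1

**Theorem 2.** For any two games in $\mathcal C^1(\Lambda)$ with the same $u^*$, the infinite transcripts of Algorithm 1 are within total variation distance $\delta$. In particular, Algorithm 1 is $(0,\delta)$-differentially private.

**Proof.** Decoding never fails, so the sequence $(u_j)$ and all partial sums depend only on the game and on $(\xi_j)$. The pads are fresh. The masked words are therefore uniform, mutually independent and independent of $(u_j)$. Their lengths do not depend on the game, and the transcript is a fixed function of these words and of $(u_j)$.

Let $u_j^\circ=Q_{d_j}(u^*)$, computed with the same $\xi_j$. Since $\tilde u_j$ is independent of $\xi_j$, (2) and (4) give
$$\mathbb P(u_j\ne u_j^\circ\text{ for some }j)\le\sum_j\delta_j\le\delta/2.$$
The law of $(u_j^\circ)$ depends only on $u^*$. The triangle inequality completes the proof. ∎

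### 5.2 Necessity of the Key Rates

In a linear-quadratic game, fixing all costs except that of player $l$ confines the NE to a line. Only player $l$ can tell the others where on this line it lies. We construct games with a common NE in which the same line arises for different players. Privacy then requires concealing who supplied the information, as in anonymous transmission [18].

Fix a partition into $q\ge2$ blocks, and relabel the players so that player $l$ lies in block $l$ for $l\le q$. For an integer $D\ge2$, let $h=1/D$, choose an offset $o\in[0,h)^q$, and put
$$Z=o+h\{0,\dots,D-1\}^q.$$
For nonzero $v\in\mathbb Z^q$, call $[z]_v=Z\cap(z+h\mathbb Zv)$ a *$v$-line*. Each $v$-line has at most $D$ points. Each also contains a point $z$ with $z-hv\notin Z$, so there are at most $\|v\|_1D^{q-1}$ such lines.

**Definition 5 (Test Family).** A *pattern* is a finite set $\mathcal S$ together with a map $v:\mathcal S\times\{1,\dots,q\}\to\mathbb Z^q$ that is injective in $s$ for each fixed $l$. Let $\mathcal V$ be the range of this map, and set
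$$\gamma=q-|\mathcal V|/|\mathcal S|.$$
Games $\mathbf F(s,z)$, for $s\in\mathcal S$ and $z\in Z$, form a *test family* with this pattern if:

(P1) the NE of $\mathbf F(s,z)$ has $x_l^*=z_l$ for $l\le q$;

(P2) for fixed $s$ and $l$, the costs outside block $l$ are constant on each $v(s,l)$-line, and $v(s,l)$ has a nonzero entry with index different from $l$;

(P3) $\mathbf F(s,z)$ and $\mathbf F(s',z)$ are joined by a chain of at most $q$ adjacencies, and by at most two if $v(s,l)=v(s',l')$ for some $l,l'$.

**Lemma 3.** For each integer $m\ge2$ there is a pattern with $\gamma=(1-1/m)(q-1)$ and $|\mathcal S|=\binom{q+m-2}{q-1}$ that has the following realizations.

(a) There are linear-quadratic games $\mathbf F(s,z)\in\mathcal C^1(2mN)$, $z\in[0,1)^q$, that form a test family on every grid $Z$.

(b) If $o=0$ and $0<6m^2N\alpha\le h$, there is a test family in $\mathcal C^0(2mN)$ for which (P3) holds with $\alpha$-adjacency.

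**Proof.** Let $M=q+m$. Let $\mathcal S$ be the set of positive integer vectors in $\mathbb Z^q$ with sum $M-1$, and put $v(s,l)=s+\mathbf e_l$. Then $\mathcal V$ consists of the positive integer vectors with sum $M$, and
$$\frac{|\mathcal V|}{|\mathcal S|}=\binom{M-1}{q-1}\Big/\binom{M-2}{q-1}=1+\frac{q-1}{m}.$$
This gives the stated $\gamma$.

(a) For every positive integer vector $s$ with sum at most $M-1$, set $\sigma_l=qs_l/M$ for $l\le q$ and $\sigma_i=1$ for $i>q$. Define
$$F_l(x,u)=\frac{x-z_l}{\sigma_l}+\bar z-u\quad(l\le q),\qquad F_i(x,u)=x-u\quad(i>q). \tag{5}$$
The vector $(z_1,\dots,z_q,\bar z,\dots,\bar z)$ is a zero of $\phi$ for every $s$.

We have $1/m\le\sigma_i\le qm/M\le m$ and $\sum_i\sigma_i\le N-q/M$. By the Cauchy–Schwarz inequality, for $\zeta\in\mathbb R^N$,
$$\sum_i\frac{\zeta_i^2}{\sigma_i}-\frac1N\Bigl(\sum_i\zeta_i\Bigr)^2\ge\Bigl(1-\frac1N\sum_i\sigma_i\Bigr)\sum_i\frac{\zeta_i^2}{\sigma_i}\ge\frac{\|\zeta\|^2}{mN}. \tag{6}$$
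So the games lie in $\mathcal C^1(2mN)$, and (P1) holds.

Let $s\in\mathcal S$. The shift $z\mapsto z+h(s+\mathbf e_l)$ increases $\bar z$ by $hM/q$. For $i\le q$ with $i\ne l$, it increases $z_i/\sigma_i$ by the same amount. This proves (P2).

To pass from $s$ to $s'$, first lower the entries that must decrease and then raise the others, one at a time. The sum never exceeds $M-1$, and each step changes one cost while preserving the NE. If $s+\mathbf e_l=s'+\mathbf e_{l'}$, at most two entries differ. This proves (P3).

(b) Let $\chi$ be the continuous $h$-periodic function that equals $x$ on $[-\alpha,\alpha]$ and is affine on $[\alpha,h-\alpha]$. Its slope is at least $-2\alpha/(h-2\alpha)\ge-1/(2m^2N)$. Add $(m-1/\sigma_l)\chi(x)$ to $F_l$ in (5), for each $l\le q$.

The slope of $F_l$ in $x$ remains at most $m$ and falls by at most $1/(2mN)$. By (6), the new games lie in $\mathcal C^0(2mN)$. The added term does not depend on $z$ and vanishes at $z_l\in h\mathbb Z$, so (P1) and (P2) persist. For $|x-z_l|<\alpha$ we now have $F_l(x,u)=m(x-z_l)+\bar z-u$, which does not depend on $s$. Every step in the chains above is thus an $\alpha$-adjacency. ∎

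The next lemma turns a test family into a bound on the key. Factoring a transcript's likelihood by speaker is standard in information complexity [19]. Here it is used to construct statistics that indicate which block located $z$ on a given line.

**Lemma 4.** Fix a pattern and $\epsilon,\delta\ge0$. Consider a sequence of test families with this pattern and with $D\to\infty$. For each family, take an algorithm that is $(\epsilon,\delta)$-differentially private for the adjacency in (P3), and a time $k$ by which it has used at most $K$ bits of the crossing keys. Suppose that, for every $s$ and for $z$ uniform on $Z$,
$$\mathbb P\Bigl(\max_{l\le q}|x_l^k-z_l|\ge h/2\Bigr)\to0. \tag{7}$$
Then:

(a) if $\epsilon=0$, then $\liminf K/\log D\ge(1-2\delta)\gamma$;

(b) if $\delta<e^{-q\epsilon}/(q|\mathcal S|)$, then $\liminf K/\log D\ge\gamma$.

**Proof.** We may assume that the lower limit $R$ is less than $q$, and pass to a subsequence along which $K/\log D\to R$. Fix $\eta\in(0,1/3)$, and take $D$ so large that the probabilities in (7) are at most $\eta$. Let $\tau$ be the transcript up to time $k$, and let $\kappa\in\{0,1\}^K$ be the crossing key bits. Write $\mathbb P_s$ for the law of the run on $\mathbf F(s,z)$ with $z$ uniform.

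Treat each block as one party, whose private randomness includes its internal keys. Given the game, $\kappa$ and the past messages, these private sources remain independent, since each message updates only the law of its sender's source. The conditional law of a block's next message or decision therefore depends only on its own costs, on $\kappa$ and on the past messages.

There are finitely many triples $(s,z,\kappa)$. In each slot we take densities with respect to the average of the corresponding conditional laws. The density of $\tau$ given $(s,z,\kappa)$ is then $\prod_lp_l$, where $p_l$ is the product of the conditional densities in the slots of block $l$.

Let $\bar{\mathbb P}=|\mathcal S|^{-1}\sum_s\mathbb P_s$, with conditional densities $\bar p$. At histories of density zero, choose these as arbitrary probability densities. For $v\in\mathcal V$, define
$$w_l=\prod_t\bar p(\tau_t\mid\tau_{<t},z),\qquad w_l^v=\prod_t\bar p(\tau_t\mid\tau_{<t},[z]_v),\qquad \rho_l^v=\frac{w_l}{w_l^v},$$
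where the products run over the slots of block $l$. These are functions of $(z,\tau)$ alone. They are positive on the event $\bar p(\tau\mid z)>0$, which has probability one under every $\mathbb P_s$. Put
$$\eta_1=\frac{\eta}{q\max_{v\in\mathcal V}\|v\|_1},\qquad \eta_2=\frac{\eta}{q|\mathcal V||\mathcal S|}.$$

**Part I: Accuracy forces large ratios.** Fix $s$ and $l$. Let $v=v(s,l)$, and choose $l'\ne l$ with $v_{l'}\ne0$. Consider a modified run in which block $l$ draws its messages from $\bar p(\cdot\mid\tau_{<t},[z]_v)$, while the other blocks behave as before.

By (P2), in this run $x_{l'}^k$ is independent of $z$ given $[z]_v$. At most one point of a $v$-line has its $l'$th coordinate at distance less than $h/2$ from $x_{l'}^k$. The event $|x_{l'}^k-z_{l'}|<h/2$ thus has probability at most the number of lines divided by $D^q$, which is at most $\|v\|_1/D$.

The true and modified joint laws of $(z,\kappa,\tau,x_{l'}^k)$ differ only in that the factor $p_l$ is replaced by $w_l^v$. Consequently,
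$$\mathbb P_s\bigl(|x_{l'}^k-z_{l'}|<h/2,\ p_l<\eta_1D\,w_l^v\bigr)\le\eta_1\|v\|_1\le\eta/q.$$
So with $\mathbb P_s$-probability at least $1-2\eta$, we have $p_l\ge\eta_1D\,w_l^{v(s,l)}$ for all $l$.

Moreover, $\prod_lw_l=\bar p(\tau\mid z)$ is the average of $\prod_lp_l$ over all $(s,\kappa)$. It is therefore at least $2^{-K}|\mathcal S|^{-1}\prod_lp_l$. With the same probability,
$$\prod_l\rho_l^{v(s,l)}\ge\frac{(\eta_1D)^q}{2^K|\mathcal S|}. \tag{8}$$

**Part II: The ratios for one line share a budget.** For each fixed $v$,
$$\prod_l\rho_l^v=\frac{\bar p(\tau\mid z)}{\bar p(\tau\mid[z]_v)}\le|[z]_v|\le D. \tag{9}$$
For fixed $z$, the function $w_l^v\prod_{i\ne l}w_i$ is a probability density in $\tau$. Hence $\bar{\mathbb E}[1/\rho_l^v]\le1$.

Let $G$ be the event that $\bar p(\tau\mid z)>0$ and $\rho_l^v\ge\eta_2$ for all $l$ and $v$. Markov's inequality and $\mathbb P_s\le|\mathcal S|\bar{\mathbb P}$ give $\mathbb P_s(G)\ge1-\eta$. Define
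$$\psi_l^v=\frac{\log(\rho_l^v/\eta_2)}{\log(D/\eta_2^q)}\ \text{ on }G,\qquad \psi_l^v=0\ \text{ elsewhere}.$$
By (9),
$$\psi_l^v\ge0,\qquad \sum_l\psi_l^v\le1\quad\text{for every }v\in\mathcal V. \tag{10}$$
By (8), for every $s$,
$$\mathbb P_s\Bigl(\sum_l\psi_l^{v(s,l)}\ge\theta\Bigr)\ge1-3\eta,\qquad \theta=\frac{q\log(\eta_1D)-K-\log|\mathcal S|}{\log(D/\eta_2^q)}. \tag{11}$$
Note that $\theta\to q-R$.

**Part III: Apply privacy.** The privacy inequalities hold for each $z$, and hence for the joint laws of $(z,\tau)$.

**Case I: $\epsilon=0$.** For $v\in\mathcal V$, let $n_v$ be the number of pairs $(s,l)$ with $v(s,l)=v$. These pairs have distinct indices $l$. By (P3), the corresponding laws of $(z,\tau)$ are pairwise within total variation distance $2\delta$. Replacing all of them by one of them and using (10) gives
$$\sum_{(s,l):\,v(s,l)=v}\mathbb E_s\psi_l^v\le1+2\delta(n_v-1).$$
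Sum over $v$, and use $\sum_vn_v=q|\mathcal S|$ together with (11). This yields
$$(1-3\eta)\theta\le\frac{|\mathcal V|}{|\mathcal S|}+2\delta\gamma=q-(1-2\delta)\gamma.$$
Letting $D\to\infty$ and then $\eta\to0$ proves (a).

**Case II: $\delta<e^{-q\epsilon}/(q|\mathcal S|)$.** Fix $s_0\in\mathcal S$. Apply the privacy inequality along the chains in (P3). For each $s$, the event in (11) then fails with $\mathbb P_{s_0}$-probability at most $e^{q\epsilon}(3\eta+q\delta)$.

For small $\eta$, these $|\mathcal S|$ bounds sum to less than one. Some $(z,\tau)$ therefore satisfies the inequalities in (11) for all $s$ at once. Summing them and using (10) gives $|\mathcal S|\theta\le|\mathcal V|$. Letting $D\to\infty$ proves (b). ∎

**Theorem 3.** Let $m\ge2$ be an integer and $\Lambda\ge2mN$. Suppose that an algorithm is $(\epsilon,\delta)$-differentially private and converges with key rates $c$ on the linear-quadratic games in $\mathcal C^1(\Lambda)$. For every partition $\mathcal P$ into $q\ge2$ blocks:

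(a) if $\epsilon=0$, then $c(\mathcal P)\ge(1-2\delta)(1-1/m)(q-1)$;

(b) if $\delta<e^{-q\epsilon}\big/\bigl(q\binom{q+m-2}{q-1}\bigr)$, then $c(\mathcal P)\ge(1-1/m)(q-1)$.

In particular, (b) applies to pure differential privacy with any finite $\epsilon$.

**Proof.** Take the games of Lemma 3(a). Let $E_n(s,z)$ be the probability that the error at time $k_n$ exceeds $2^{-n}$ on $\mathbf F(s,z)$. By dominated convergence,
$$\int_{[0,1)^q}\sum_sE_n(s,z)\,dz\to0.$$
Put $D=2^{n-2}$, so that $h/2>2^{-n}$. The integral is the average, over offsets $o$, of the mean of $\sum_sE_n(s,z)$ on $Z$. Offsets can therefore be chosen so that (7) holds. Apply Lemma 4 with $K\le c(\mathcal P)n+o(n)$. ∎

Theorems 1–3 combine into the main result.

**Corollary 1.** For nonnegative key rates $c$, the following are equivalent.

1) Condition (1) holds.

2) For every $\Lambda\ge1$ and $\delta>0$, some $(0,\delta)$-differentially private algorithm converges with key rates $c$ on $\mathcal C^1(\Lambda)$.

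3) For every $\Lambda\ge1$ there is $\epsilon<\infty$ such that, for every $\delta>0$, some algorithm is $(\epsilon,\delta)$-differentially private and converges with key rates $c$ on the linear-quadratic games in $\mathcal C^1(\Lambda)$.

The least total rate $\sum_Ac_A$ with these properties is $N-1$.

**Proof.** Theorems 1 and 2 show that 1) implies 2), which clearly implies 3). Given 3), apply Theorem 3(b) with $\Lambda=2mN$ and let $m\to\infty$ to obtain 1). The partition into singletons requires total rate $N-1$. Rate one on each edge of a spanning tree attains it. ∎

**Remark 4.** The games (5) have strategic complements. A bound of the same order holds for substitutes. Take $q=N$ and $\mathcal S=\mathcal N$, and let
$$F_s=u-\bar z,\qquad F_i=x-z_i+u-\bar z\quad(i\ne s).$$
The pseudo-gradient has the positive definite form $\sum_{i\ne s}\zeta_i^2+(\sum_i\zeta_i)^2/N$. These games satisfy the assumptions of [1], although $F_s$ violates the second part of our Assumption 1.

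Each game is adjacent to the one in which every player has $F_i=x-z_i+u-\bar z$, which gives (P3). Properties (P1) and (P2) hold with $v(s,l)=v(l,s)=\mathbf e_l-\mathbf e_s$ for $l<s$ and $v(s,s)=2N\mathbf e_s-\mathbf 1$. Here $\gamma=(N-1)/2$. On any class containing all these games, the proof of Theorem 3 shows that $(0,\delta)$-differential privacy needs total rate at least $(1-2\delta)(N-1)/2$.

### 5.3 Costs That Agree Near the Equilibrium

**Theorem 4.** Fix $N$, an integer $m\ge2$, $\Lambda\ge2mN$ and $\delta\in[0,1/2)$. For $\alpha\in(0,1)$, consider algorithms that converge in probability to the NE of every game in $\mathcal C^0(\Lambda)$ and are $(0,\delta)$-differentially private under $\alpha$-adjacency.

(a) Suppose that such an algorithm uses, over its entire run, at most $K$ bits of the keys crossing a partition into $q\ge2$ blocks. Then, as $\alpha\to0$,
$$K\ge\bigl[(1-2\delta)(1-1/m)(q-1)-o(1)\bigr]\log(1/\alpha).$$

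(b) If $\delta>0$, there is such an algorithm that uses at most $C\log(2/(\alpha\delta))$ key bits in total, where $C$ depends only on $N$ and $\Lambda$. Keys on the edges of one spanning tree suffice.

**Proof.** (a) Take any sequence $\alpha\to0$ with corresponding algorithms. Use Lemma 3(b) with $D=\lfloor1/(6m^2N\alpha)\rfloor$. Each test family is finite, so at a sufficiently late time the probabilities in (7) are below $1/D$. Lemma 4(a) gives the bound.

(b) Start from $(u,d)=(0,1)$ and repeat the grid search with $\lambda=1/2$. After each round, the root sends the index of $\tilde u$ down the tree under fresh pads. All players replace $(u,d)$ by $(\tilde u,d/2)$ and play $\Pi_\Omega[r_i(\tilde u)]$. Each round uses $O(1)$ key bits.

Put $d_\circ=\alpha/(8\Lambda^2)$. After $\lceil\log(2/(\delta d_\circ))\rceil$ rounds, $|\tilde u-u^*|\le\delta d_\circ/2$. The root then publishes $u_\circ=Q_{d_\circ}(\tilde u)$. The search restarts from $(u_\circ,2d_\circ)$ and continues forever without pads, so it converges to the NE.

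Consider two $\alpha$-adjacent games. As in Theorem 2, the masked words are uniform and independent of the rest of the transcript. By (2), the two values of $u_\circ$ can be coupled to differ with probability at most $\delta$. Every later query point $u$ is within $4d_\circ$ of $u^*$, so $|r_i(u)-x_i^*|\le\alpha/2$. The two games thus have the same responses at these points. When their values of $u_\circ$ agree, all later messages agree. ∎

**Remark 5.** The adjacency of [1] permits every radius $\alpha>0$, and its algorithm uses no key. Taking $K=0$ in Theorem 4(a) shows that no exactly convergent choice of trigger and quantizer achieves $\delta<1/2$ for all adjacent pairs. A smaller value obtained from [1, Theorem 2] therefore cannot be uniform over these pairs.

## 6 Examples

Consider five players. By Corollary 1, a single key known to all of them must supply four bits per bit of accuracy.

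Suppose instead that the edges of a ring carry pairwise keys of equal rate. A partition into $q\ge2$ blocks cuts at least $q$ edges, and the singleton partition cuts five. The optimal rate per edge is therefore $4/5$. It is attained by cycling through the five spanning paths. On the complete graph the optimal equal rate is $2/5$, attained by cycling through the five stars. If the keys do not connect all players, Theorem 3(a) rules out $(0,\delta)$-differential privacy with $\delta<1/2$ whenever $\Lambda\ge20$.

The smallest instance of the lower bound has $N=q=m=2$. The response slopes in (5) are then $(1/2,1)$ or $(1,1/2)$. The only secret is which player reacts more strongly to the average. Protecting this single bit at accuracy $2^{-n}$ takes at least $(1/2-\delta)n-o(n)$ key bits.

## 7 Conclusion

This article characterizes the key rates that allow exact NE seeking with infinite-horizon differential privacy, for every $\delta>0$ and every conditioning bound, in aggregative games satisfying Assumptions 1–3. The condition is (1), and the minimum total rate is $N-1$. These keys already suffice to hide everything except the equilibrium average. Disclosing the whole equilibrium does not lower the requirement, and neither does randomizing the timing or content of messages.

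For a fixed $\Lambda\ge4N$ and a fixed $0<\delta<1/2$, the two bounds differ by the factor $(1-2\delta)(1-1/m)$, where $m=\lfloor\Lambda/(2N)\rfloor$. Closing this gap, and finding the optimal rate for better conditioned classes, remain open.
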